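# Curvature bounds do not imply the ball property: indistinguishable measures on Hadamard and Alexandrov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metric space has the ball property if Borel probability measures on it are determined by their values on balls. This property identifies distributions in distance-based inference. It holds on compact Riemannian manifolds and on all subsets of a separable Hilbert space. This article shows that it can be destroyed by arbitrarily small smooth curvature of either sign. On the closed unit ball of $\ell^2$ we construct a smooth Riemannian metric, arbitrarily close to the flat one in any prescribed $C^m$ norm, and two mutually singular probability measures that agree on every ball. The sectional curvature can be made everywhere nonpositive or everywhere nonnegative. The ball property therefore fails in a Polish Hadamard space and in a Polish Alexandrov space of nonnegative curvature. These spaces are bounded, infinite-dimensional and not locally compact. On them, a change between two mutually singular laws can leave all distance profiles unchanged.

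***AMS subject classification:*** Primary 28A12, 60B05, 53C23; Secondary 58B20, 62G10.

## 1. Introduction

When observations take values in a metric space, their law is usually examined through their distances to reference points. A procedure that compares these distances one reference point at a time sees only the masses of balls. Whether those masses determine the law is thus the first question to settle. Van Delft [15] calls this the *ball property* and bases on it an inference framework for nonstationary processes. The purpose of that framework is to accommodate curved spaces, which cannot be placed in a Hilbert space without distortion.

It is then natural to ask which curved spaces qualify. Statistical theory for random objects commonly assumes nonpositive curvature [14] or a lower curvature bound. One might hope that such an assumption suffices, at least for smooth spaces. The property holds in the presence of curvature if the space is a compact manifold. It holds in infinite dimensions if the space is flat. Moreover, the classical counterexample of Davies [6] is totally disconnected.

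The aim of this article is to show that neither sign of curvature suffices, even when the metric is smooth and the curvature is arbitrarily small. The two measures we construct agree on all balls, including those centered outside their supports. Hence no choice of a reference point in the space can separate them.

Section 2 states the result, places it among earlier work, and develops geometric estimates that are independent of the dimension. Section 3 constructs the metric and the measures. Section 4 gives consequences for inference.

## 2. Geometric framework and failure of the ball property

In a real Hilbert space, $B_R$ denotes the closed norm ball of radius $R$ about the origin, and $I$ denotes the flat Riemannian metric. Tensors and their derivatives are measured in the operator norm of multilinear maps. For a Riemannian metric $g$ on $B_R$, we write $d_g$ for the length metric, $f=f_g=d_g^2$ for its square, and $\sec_g$ for the sectional curvature. Throughout, a sign $\mathfrak s\in\{-1,1\}$ is fixed.

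**Theorem 1.** *Let $S$ be the closed unit ball of $\ell^2$, and let $\delta\in(0,1)$ and $m\in\mathbb N$. There is a $C^\infty$ Riemannian metric $g$ on a neighborhood of $S$, with bounded derivatives of all orders, such that:*

1. *$\|g-I\|_{C^m}\le\delta$ and $0\le\mathfrak s\sec_g\le\delta$.*
2. *$(S,d_g)$ is a Polish geodesic space. It is CAT(0) if $\mathfrak s=-1$, and has nonnegative curvature in the sense of Alexandrov if $\mathfrak s=1$.*
3. *There are mutually singular Borel probability measures $\mu,\nu$, concentrated on $B_\delta$, with*
$$\mu\{x:d_g(x,y)<r\}=\nu\{x:d_g(x,y)<r\}\qquad\text{for all }y\in S,\ r>0 .$$

*Remark 2 (Relation to prior work).* The ball property follows from covering theorems on compact manifolds [8], and from the existence of a uniform measure [5]. After work of Hoffmann-Jørgensen [10], Preiss and Tišer [13] proved it for separable Banach spaces. It holds on subsets of Hilbert space [15], and on spaces of strong negative type [7], such as real hyperbolic space [11]. A doubling condition on the measures also gives uniqueness [4]. Van Delft [16] gives further characterizations and surveys the known cases. Curvature was known to obstruct positive definiteness of Gaussian kernels [9], but that does not decide the ball property. We know of no earlier counterexample satisfying a curvature bound.

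Two ideas are borrowed. Infinite products of almost positive signed measures go back to Davies [6]. Correcting a metric by a rapidly convergent iteration with smoothing is the method of Nash and Moser [12]. Boman's non-injective smooth Radon transform [1] is an analogous phenomenon, although its construction is not used.

### 2.1 Geodesics of nearly flat metrics

In the rest of this section, $V$ is a finite-dimensional Euclidean space and $R\le3$. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants. **In particular, they never depend on the dimension.**

Fix a sufficiently small absolute constant $c_0>0$. A smooth metric on $B_R$ is *nearly flat* if $\|g-I\|_{C^2}\le c_0$. For $\sigma\le1$, put
$$U(R,\sigma)=\{y+\zeta:\ y\in B_R,\ \zeta\in V\otimes\mathbb C,\ |\zeta|<\sigma\}.$$
We call $g$ *$\sigma$-analytic* if it extends holomorphically to $U(R,\sigma)$ and satisfies the same $C^2$ bound there. All holomorphic functions below are real at real points.

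**Lemma 3.** *Let $g$ be nearly flat on $B_R$.*

*(a) $\operatorname{Hess}_g|y|^2\ge g$. Any $x,y\in B_R$ are joined by exactly one geodesic $\gamma_{xy}:[0,1]\to B_R$ with $|\dot\gamma_{xy}|\le10$. It is minimizing, and it is a $C$-Lipschitz function of $(x,y)$ in the $C^1$ norm.*

*(b) If $g+h$ is also nearly flat, then*
$$f_{g+h}(x,y)=f_g(x,y)+\int_0^1h(\dot\gamma_{xy},\dot\gamma_{xy})\,ds+O(\|h\|_{C^1}^2).$$

*(c) Let $g$ be $\sigma$-analytic and $x\in B_R$. Then $y\mapsto\gamma_{xy}$ extends holomorphically to $U(R,\sigma/4)$, giving curves in $U(R,\sigma)$ of speed at most $10$. The resulting extension of $f(x,\cdot)$ satisfies $|f|\le C$ and $|\operatorname{Im}f|\le C\sigma$.*

*Proof.* The Christoffel map $\Gamma$ and its derivative have norm at most $Cc_0$. The Hessian of $|y|^2$ is $2|v|^2-2y\cdot\Gamma(v,v)$, which gives the first claim. The boundary of $B_R$ is therefore strictly convex, so shortest paths are geodesics. Their speed is at most $7$.

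Let $\zeta$ be the difference of a $g$-geodesic and a $(g+h)$-geodesic, both of speed at most $10$. The geodesic equations give $|\ddot\zeta|\le Cc_0\|\zeta\|_{C^1}+C\|h\|_{C^1}$. As $c_0$ is small,
$$\|\zeta\|_{C^1}\le C\big(|\zeta(0)|+|\zeta(1)|+\|h\|_{C^1}\big).\tag{1}$$
Taking $h=0$ completes (a). By minimality, $f_{g+h}-f_g$ lies between the integrals of $h$ along the two minimizers. Thus (1) also proves (b).

For (c), write $y=y_0+\eta$ with $y_0\in B_R$ and $|\eta|<\sigma/4$. Seek a geodesic $\gamma_{xy_0}+\zeta$ with $\zeta(0)=0$ and $\zeta(1)=\eta$. Integrating its equation twice gives $\zeta(s)=s\eta+\mathcal T\zeta(s)$, where $\mathcal T0=0$ and $\mathcal T$ is $Cc_0$-Lipschitz in $C^1$. This is a contraction on $\{|\zeta|,|\dot\zeta|\le\sigma/2\}$, and it depends holomorphically on $\eta$. Estimate (1) also holds in the convex set $U(R,\sigma)$, so the solutions obtained from different $y_0$ agree. Finally, use $f=\int g(\dot\gamma,\dot\gamma)\,ds$. ∎

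The triangle inequality gives
$$|f(x,y)-f(x',y)|\le10|x-x'|\qquad(|x|,|x'|\le1).\tag{2}$$

For a function $q$ and a finite square matrix of functions $A=(A_{kl})$, define the geodesic averages
$$\langle q\rangle(x,y)=\int_0^1q(\gamma_{xy}(s))\,ds,\qquad A^\sharp_{kl}(x,y)=\int_0^1\big[sA_{kl}+(1-s)A_{lk}\big](\gamma_{xy}(s))\,ds .$$
For a fixed starting point, these averages can be prescribed subject to a single symmetry condition.

**Lemma 4.** *Let $g$ be $\sigma$-analytic and $b\in B_R$. Let $p$ and $P_{kl}$ be holomorphic and bounded by $M$ on $U(R,\sigma)$, and assume that $P_{kl}(b)=P_{lk}(b)$. There are holomorphic functions $q$ and $A_{kl}$ on $U(R,c\sigma)$, bounded by $CM\sigma^{-3}$, such that*
$$\langle q\rangle(b,y)=p(y),\qquad A^\sharp_{kl}(b,y)=P_{kl}(y)\qquad(y\in B_R).$$

*Proof.* Put $\mathcal Ep(y)=p(y)+Dp(y)\dot\gamma_{by}(1)$. Along a geodesic $\gamma=\gamma_{by}$ we have $\mathcal Ep(\gamma(s))=\frac{d}{ds}[s\,p(\gamma(s))]$. Hence $q=\mathcal Ep$ has the required average. Next, set
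$$Q_{kl}(y)=\int_0^1\frac{P_{kl}(\gamma_{by}(s))-P_{kl}(b)}{s}\,ds,\qquad A_{kl}=P_{kl}(b)+\mathcal E^2Q_{kl}-\mathcal EQ_{lk}.$$
Let $v(s)=sQ_{kl}(\gamma(s))$. Along $\gamma$ we have $\mathcal EQ_{kl}=v'$ and $\mathcal E^2Q_{kl}=(sv')'$. Integration by parts gives
$$\int_0^1\big[s(sv')'-(1-s)v'\big]ds=v'(1)-v(1)=P_{kl}(y)-P_{kl}(b),$$
$$\int_0^1\big[(1-s)(sv')'-sv'\big]ds=0 .$$
Apply the first identity to $Q_{kl}$ and the second to $Q_{lk}$. Since $P(b)$ is symmetric, we obtain $A^\sharp_{kl}(b,y)=P_{kl}(y)$. The bounds follow from Lemma 3(c) and Cauchy's estimates. ∎

### 2.2 Adding dimensions while keeping the sign of curvature

Let $Z=\bigoplus_k\mathbb R^N$ be a finite sum of blocks. Write $z=(z_k)$ for its points, and $v_{k,1},\dots,v_{k,N}$ for the standard basis of block $k$. On the ball $B_R$ of $V'=V\oplus Z$, consider the metric $g'=(g\oplus I)+h$, where
$$h=\sum_kq_k(y)|dz_k|^2+\sum_{k,l}A_{kl}(y)\Theta_{kl},\qquad\Theta_{kl}=|z_k|^2|dz_l|^2-(z_k\cdot dz_k)(z_l\cdot dz_l).\tag{3}$$
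Let $\|q\|$ and $\|A\|$ denote the largest $C^2$ norm of an entry. Then $\|h\|_{C^2}\le C(\|q\|+\|A\|)$, whatever the number and size of the blocks. The map $z\mapsto-z$ is an isometry, so $V$ is totally geodesic in $V'$. Its induced metric is $g$.

**Lemma 5.** *Assume that $g$ and $g'$ are nearly flat and that $\eta=\|q\|+\|A\|\le1$. Write $f'=f_{g'}$. For points of $B_R\subset V'$,*
$$f'\big((x,0),(y,z)\big)=f(x,y)+|z|^2+\sum_k|z_k|^2\langle q_k\rangle(x,y)+O(\eta^2),$$
*and*
$$\begin{aligned}f'\big((b,av_{l,p}),(y,z)\big)={}&f(b,y)+|z|^2+a^2+\sum_k|z_k|^2\langle q_k\rangle(b,y)+a^2\langle q_l\rangle(b,y)\\&+a^2\sum_k|z_k|^2A^\sharp_{kl}(b,y)+O\big(\eta^2+|z\cdot v_{l,p}|\big).\end{aligned}$$

*Proof.* Apply Lemma 3(b) to $g\oplus I$, whose geodesics are affine in the second coordinate. Along the path $s\mapsto sz$, every $\Theta_{kl}$ vanishes on the velocity. This gives the first formula.

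In the second formula, deleting the coordinate $z\cdot v_{l,p}$ changes both sides by $O(|z\cdot v_{l,p}|)$. We may thus assume that it is zero. Evaluate the forms along $s\mapsto sz+(1-s)av_{l,p}$. For $k\ne l$ one finds
$$\Theta_{kl}=sa^2|z_k|^2,\qquad\Theta_{lk}=(1-s)a^2|z_k|^2,\qquad\Theta_{ll}=a^2|z_l|^2 .$$
All other forms vanish. ∎

The sign of curvature can be restored by adding terms that treat all blocks alike.

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. Let $g$ be nearly flat with $\mathfrak s\sec_g\ge\kappa$, where $0<\kappa\le1$. Suppose that*
$$L\ge C_1,\qquad\beta\ge C_1(\|q\|+\kappa),\qquad\|A\|\le L\beta,\qquad C_1L^{14}\beta^2\le\kappa .$$
*Then the metric $g'$ obtained from (3) with the coefficients*
$$\tilde q_k=q_k-\mathfrak s\beta|y|^2,\qquad\tilde A_{kl}=A_{kl}-\mathfrak s\beta\big(L^3|y|^2+L^7\big)\tag{4}$$
*satisfies $\mathfrak s\sec_{g'}\ge\kappa/4$.*

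*Proof.* Let $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$ be orthonormal for $g\oplus I$. After a rotation in their plane, $X_2\perp Y_2$, and hence also $X_1\perp_gY_1$. Put
$$W=X_1\otimes Y_2-Y_1\otimes X_2,\qquad\tau=|X_2||Y_2| .$$
Using $g$ for lengths in $V$, we have $|X_1|^2|Y_1|^2+|W|^2+\tau^2=1$.

The curvature tensor is a smooth function of the 2-jet of the metric, with bounds independent of the dimension. Therefore
$$\mathrm{Rm}_{g'}(X,Y,Y,X)=\mathrm{Rm}_g(X_1,Y_1,Y_1,X_1)+\mathcal L+O(L^{14}\beta^2).$$
Here $\mathcal L$ is the linearization of the curvature. Since $h$ takes values in quadratic forms on the flat factor, it equals
$$\mathcal L=-\tfrac12\big[\nabla^2_{XX}h(Y_2,Y_2)+\nabla^2_{YY}h(X_2,X_2)-2\nabla^2_{XY}h(X_2,Y_2)\big].$$

First consider the terms with two derivatives in $y$. A summand $u(y)\Xi$ of $h$ contributes $-\frac12(\operatorname{Hess}_gu\otimes\Xi)(W,W)$. Let $W^\perp$ be the component of $W$ in $V\otimes z^\perp$, and put $\upsilon=|z||W^\perp|$. Note that
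$$\sum_{k,l}\Theta_{kl}=|z|^2|dz|^2-(z\cdot dz)^2 .$$
By Lemma 3(a), the two terms containing $|y|^2$ in (4) contribute at least $\frac\beta2(|W|^2+L^3\upsilon^2)$ to $\mathfrak s\mathcal L$. The $q_k$ contribute $O(\|q\||W|^2)$. Every $\Theta_{kl}$ vanishes on the pair $(z,z)$, and $W^\perp$ has rank at most two. Hence the $A_{kl}$ contribute $O(L\beta|W|\upsilon)$.

Next consider the terms with a derivative in $z$. Direct differentiation shows that the constant term in (4) contributes exactly $3L^7\beta\tau^2$ to $\mathfrak s\mathcal L$. The others are $O(L^3\beta(|W|\tau+\tau^2))$. For large $C_1$, Young's inequality now gives
$$\mathfrak s\mathcal L\ge\beta\Big[\tfrac38|W|^2+\tfrac12L^3\upsilon^2+3L^7\tau^2-CL|W|\upsilon-CL^3(|W|\tau+\tau^2)\Big]\ge\tfrac\beta4\big(|W|^2+\tau^2\big).$$
It follows that $\mathfrak s\,\mathrm{Rm}_{g'}(X,Y,Y,X)\ge\kappa/2$. The squared $g'$-area of $X\wedge Y$ is at most $2$, which proves the claim. ∎

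## 3. Construction of the metric and the measures

We work with pairs $(x,\rho)$ consisting of a location and a real *height*. A center $y$ sees such a pair at the value $f(x,y)+\rho$.

In flat space, replace $(0,\rho)$ by a uniformly chosen pair $(av_p,\rho-a^2)$, where $v_1,\dots,v_N$ are orthonormal. The value seen from a bounded center changes by $O(N^{-1/2})$ on average. Height can thus be converted into distance with a small error. We shall remove this error exactly, by slightly curving the space and adding a small signed measure. Repeating the exact conversion until no height remains will prove the theorem.

### 3.1 Reducing the discrepancy on balls

Put $\varepsilon(\Lambda)=\exp(-\log^2\Lambda)$. Fix a smooth probability density $\vartheta$, supported in $[-\frac12,\frac12]$, with $|\hat\vartheta(\xi)|\le C\exp(-|\xi|^{2/3})$. A standard Gevrey bump function has this property.

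**Definition 7.** Let $2\le R\le3$ and $0<w\le1$. A *$(\Lambda,R,w)$-state* consists of a finite-dimensional Euclidean space $V\neq\{0\}$, a metric $g$ on $B_R$, and a finite sum
$$\omega=\sum_u\delta_{x_u}\otimes\varphi_u(\rho)\,d\rho$$
of total mass zero, subject to the following conditions with $\varepsilon=\varepsilon(\Lambda)$.

- **(S1)** $g$ is holomorphic on $U(R,\Lambda^{-2})$ with $\|g-I\|_{C^2}\le c_0-\Lambda^{-1}$ there, and $\mathfrak s\sec_g\ge\varepsilon^{1.1}$ on $B_R$.
- **(S2)** $10|x_u|+|\rho|\le w$ for $\rho\in\operatorname{supp}\varphi_u$.
- **(S3)** $\sum_u|\hat\varphi_u(\xi)|\le\Lambda\exp(-\sqrt{|\xi|/\Lambda})$ for all real $\xi$.
- **(S4)** The function $F(y,t)=\omega\{(x,\rho):f(x,y)+\rho\le t\}$ satisfies $|F|\le\varepsilon$ on $B_R\times\mathbb R$.

**Proposition 8.** *Let $\Lambda$ exceed a suitable absolute constant, and let $(V,g,\omega)$ be a $(\Lambda,R,w)$-state. Put*
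$$\lambda=\Lambda^{1.1},\qquad R'=R-1/\Lambda,\qquad w'=w+25/\Lambda,$$
*and assume that $R'\ge2$ and $w'\le1$. Then there is a $(\lambda,R',w')$-state $(V',g',\omega')$ with $g'=(g\oplus I)+h$ of the form (3), such that*
$$\|\omega'-\omega\|_{TV}\le\Lambda^{-1},\qquad\sup_{U(R',2\lambda^{-2})}|h|\le\varepsilon(\Lambda)^{1/2}.$$

*Proof.* Write $\varepsilon=\varepsilon(\Lambda)$, so that $\varepsilon(\lambda)=\varepsilon^{1.21}$. The notations $X\lesssim Y$ and $X=\tilde O(Y)$ mean that $|X|\le\Lambda^CY$. Any fixed positive power of $\varepsilon$ absorbs such factors when $\Lambda$ is large. Call a function of $y$ *small* if it is holomorphic and $\tilde O(\varepsilon^{0.7})$ on $U(R',c\Lambda^{-2})$. By Cauchy's estimates, its $C^2$ norm on $B_{R'}$ is then also $\tilde O(\varepsilon^{0.7})$. Condition (S3) gives $\sum_u\|\varphi_u\|_{C^1}\lesssim1$.

We add new atoms in pairs of opposite sign. Step 2 changes their distances so as to cancel $F$. Since distance is symmetric, this creates a new error at centers with $z\ne0$. Steps 3 and 4 cancel that error.

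*Step 1: Fourier truncation.* Put $D=\varepsilon^{0.3}$ and $b_0=0$, and choose $b_1\in V$ with $f(b_0,b_1)=D$. Let $(e_n)_{n\in\mathcal I}$ be the members of the real orthonormal trigonometric basis of $L^2[-\pi,\pi]$ with frequency at most $\lambda$. Then $|\mathcal I|\le3\lambda$.

Let $\chi$ be the convolution of $\Lambda\vartheta(\Lambda\,\cdot)$ with the indicator of $\{|t|\le w+\frac3{2\Lambda}\}$. Thus $\chi=1$ on $J=[-w-1/\Lambda,\,w+1/\Lambda]$, and $\chi(t)=0$ for $|t|\ge w+2/\Lambda$. Set
$$\psi_n=\lambda^{-2}\chi e_n,\qquad a=\Lambda^{-1},\qquad\mathfrak m=2a^2\lambda^{-2}.$$

For a continuous function $G(y,t)$ and $j\in\{0,1\}$, define
$$G^{[j,n]}(y)=\int G\big(y,f(b_j,y)+t\big)e_n(t)\,dt .$$
Call $G$ *tame* if the following holds for all $y\in B_{R'}$ and both $j$. The function $t\mapsto G(y,f(b_j,y)+t)$ is supported in $J$, and its Fourier transform is $\tilde O(\varepsilon^{-1}e^{-\sqrt{|\xi|/\Lambda}})$ at integers $|\xi|>\lambda$. Since $\sqrt{\lambda/\Lambda}=\Lambda^{0.05}$ is much larger than $\log^2\Lambda$, a tame function satisfies
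$$G(y,t)=\sum_{n\in\mathcal I}G^{[j,n]}(y)\,(\chi e_n)\big(t-f(b_j,y)\big)+O(\varepsilon^2).\tag{5}$$

The function $F$ is tame, by (2), (S2), (S3) and the vanishing of the total mass. Differentiating its Fourier series, and using (S4) for the frequencies up to $\lambda$, also gives $|\partial_tF|\lesssim\varepsilon$.

*Step 2: cancelling $F$.* Let $E_n$ be an antiderivative of $e_n$. Integration by parts gives
$$F^{[0,n]}(y)=-\int E_n\big(f(x,y)-f(0,y)+\rho\big)\,d\omega(x,\rho).$$
By Lemma 3(c) and $\lambda\Lambda^{-2}\le1$, this function is holomorphic and $\tilde O(1)$ on $U(R,\sigma)$, where $\sigma=\Lambda^{-2}/4$. On $B_R$ it is $O(\varepsilon)$.

For a nonreal $y\in U(R',\sigma/10)$, restrict it to the complex disc with center $\operatorname{Re}y$, radius $\sigma/2$ and direction $\operatorname{Im}y$. The real diameter of this disc lies in $B_R$. Its harmonic measure at $y$, in the half-disc, is at least $1-\frac4\pi\arctan\frac15>0.7$. The two-constants theorem shows that $F^{[0,n]}$ is small. Lemma 4 therefore provides small functions $q_n$ with
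$$\langle q_n\rangle(0,y)=\mathfrak m^{-1}F^{[0,n]}(y).\tag{6}$$

Index the blocks of $Z$ by $k=(i,n,\alpha)\in\{0,1\}\times\mathcal I\times\{-1,1\}$, and put $q_k=\alpha1_{\{i=0\}}q_n$. Choose $\beta=\Lambda^{C_2}\varepsilon^{0.7}$, with an absolute constant $C_2$ such that $\beta\ge C_1(\|q\|+\varepsilon^{1.1})$. Define $\tilde q_k$ by (4). By Lemma 5, the effect of block $k$ on the old atoms is described by
$$\sum_u\varphi_u\big(t-f(x_u,y)\big)\langle\tilde q_k\rangle(x_u,y)=\alpha1_{\{i=0\}}G_n(y,t)+G_*(y,t).\tag{7}$$
Here $G_n$ and $G_*$ are the same sum with $q_n$ and $-\mathfrak s\beta|\cdot|^2$, respectively, in place of $\tilde q_k$. Both are tame.

*Step 3: cancelling $G_n$ at the base points.* Lemma 4 requires a symmetric matrix at the base point. The second base point $b_1$ is used to meet this requirement. Put
$$K(\rho,t)=\mathfrak m^{-1}\sum_uF\big(x_u,f(0,x_u)+\rho\big)\,\varphi_u\big(t-f(0,x_u)\big).$$
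Since $\langle q_n\rangle(x_u,0)=\langle q_n\rangle(0,x_u)$, equation (6) gives
$$G_n(0,t)=\int K(\rho,t)e_n(\rho)\,d\rho .$$
The kernel $K$ is supported in $[-w,w]^2$, and $\|K\|_{C^1}\lesssim\varepsilon$. At integer frequencies,
$$|\hat K(\xi',\xi)|\lesssim\exp\big(-\sqrt{|\xi'|/\Lambda}-\sqrt{|\xi|/\Lambda}\big).\tag{8}$$

Let $K^+$ and $K^-$ be the symmetric and antisymmetric parts of $K$, and define
$$M(\rho,t)=D^{-1}\int_0^\infty K^-(\rho+v,t-v)\,dv .$$
The integral of $K^-$ over each line $\rho+t=\text{const}$ vanishes. Consequently $M$ is symmetric and supported in $[-w,w]^2$. Also $|M|\lesssim\varepsilon^{0.7}$. Set
$$K_{00}=-K^+-M,\qquad K_{11}=-M,\qquad K_{01}(\rho,t)=M(\rho+D,t),\qquad K_{10}(\rho,t)=M(\rho,t+D).$$
Then $K_{ij}(\rho,t)=K_{ji}(t,\rho)$, and
$$\begin{aligned}K(\rho,t)+K_{00}(\rho,t)+K_{01}(\rho,t-D)&=K^-(\rho,t)-\frac1D\int_0^DK^-(\rho+v,t-v)\,dv=\tilde O(\varepsilon^{1.3}),\\K_{11}(\rho,t)+K_{10}(\rho,t-D)&=0 .\end{aligned}\tag{9}$$

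Write $K_{ij}^n(t)=\int K_{ij}(\rho,t)e_n(\rho)\,d\rho$ and $K_{ij}^{nn'}=\int K_{ij}^n(t)e_{n'}(t)\,dt$. Note that $K_{ij}^{nn'}=K_{ji}^{n'n}$. Define
$$W_{in}(y,t)=1_{\{i=0\}}G_n(y,t)+\sum_{j=0}^1K_{ij}^n\big(t-f(b_j,y)\big).\tag{10}$$
By (9), $|W_{in}(b_i,t)|\lesssim\varepsilon^{1.3}$.

Each summand of (10) is tame. The support condition follows from (2), since $D+10|b_1|\le1/\Lambda$. For the Fourier condition, observe that $D(\partial_\rho-\partial_t)M=-K^-$. Hence $|\hat M(\xi',\xi)|\le D^{-1}|\hat K^-(\xi',\xi)|$ at integers $|\xi'|\le\lambda<|\xi|$, and (8) applies.

The coefficients $W_{in}^{[i,n']}$ and $G_*^{[i,n']}$ are small. Indeed,
$$G_n^{[i,n']}(y)=\sum_u\langle q_n\rangle(x_u,y)\int\varphi_u(\rho)\,e_{n'}\big(\rho+f(x_u,y)-f(b_i,y)\big)\,d\rho$$
is small by Lemma 3(c). The same argument applies to $G_*$, and to the remaining terms of (10) because $|K_{ij}^n|\lesssim\varepsilon^{0.7}$.

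*Step 4: cancelling (7) at every center.* For $k=(i,n,\alpha)$ and $l=(j,n',\alpha')$, define small functions $P_{kl}$ by
$$\begin{aligned}\mathfrak mP_{kl}(y)=\alpha\alpha'K_{ij}^{nn'}-1_{\{i=j\}}\Big[&\alpha\alpha'\big(W_{in}^{[i,n']}(y)-W_{in}^{[i,n']}(b_i)\big)\\&+\alpha'G_*^{[i,n']}(y)+\alpha G_*^{[i,n]}(b_i)\Big].\end{aligned}$$
If $i\ne j$, then $P_{kl}=P_{lk}$ is constant, and we put $A_{kl}=P_{kl}$. Each of the two submatrices with $i=j$ is symmetric at $y=b_i$, so Lemma 4 applies to it. We obtain small functions $A_{kl}$ with
$$A^\sharp_{kl}(b_j,y)=P_{kl}(y)\qquad\text{for all }k,l .$$

Multiply $P_{kl}$ by $a^2\alpha'\psi_{n'}(t-f(b_j,y))$ and sum over $l$. The last term in the bracket cancels between $\alpha'=1$ and $\alpha'=-1$. The terms $W_{in}^{[i,n']}(b_i)$ contribute $\tilde O(\varepsilon^{1.3})$. Applying (5) to the other terms, and then using (10), yields
$$a^2\sum_l\alpha'\psi_{n'}\big(t-f(b_j,y)\big)P_{kl}(y)=-\alpha1_{\{i=0\}}G_n(y,t)-G_*(y,t)+\tilde O(\varepsilon^{1.3}).\tag{11}$$

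*Step 5: the new state.* Choose $L=\Lambda^{C_3}\ge C_1$ with $\|A\|\le L\beta$, and take $N\ge\varepsilon^{-3}$. Let $g'$ be given by (3) with the coefficients (4). These coefficients are small, which gives the asserted bound on $h$. Since $L^{14}\beta^2\lesssim\varepsilon^{1.4}$, Lemma 6 applies with $\kappa=\varepsilon^{1.1}$. Together with Cauchy's estimates, it proves (S1) for the new state. Put
$$\omega'=\omega+\sum_{l=(j,n',\alpha')}\frac{\alpha'}N\sum_{p=1}^N\delta_{(b_j,\,av_{l,p})}\otimes\psi_{n'}(\rho+a^2)\,d\rho .$$
The added measure has mass zero and variation at most $C/\lambda\le1/\Lambda$. Its locations have norm at most $2/\Lambda$, and its heights are at most $w+3/\Lambda$ in absolute value. This proves (S2). Moreover, $|\hat\psi_n(\xi)|\le C\lambda^{-2}e^{-\sqrt{|\xi|/\lambda}}$, which proves (S3).

It remains to check (S4). Let $F'$ be the function it defines for the new state. Insert Lemma 5 and expand the antiderivatives of $\varphi_u$ and $\psi_n$ to first order. The quadratic errors total $\tilde O(\varepsilon^{1.4})$. The errors $|z\cdot v_{l,p}|$ average over $p$ to at most $3N^{-1/2}$.

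For the new atoms, every term of Lemma 5 that does not depend on $\alpha'$ cancels between $\alpha'=\pm1$. This includes all terms added in (4). What remains is
$$\begin{aligned}F'\big((y,z),t+|z|^2\big)={}&\Big[F(y,t)-2a^2\sum_{n}\psi_n\big(t-f(0,y)\big)\langle q_n\rangle(0,y)\Big]\\&-\sum_k|z_k|^2\Big[\alpha1_{\{i=0\}}G_n+G_*+a^2\sum_l\alpha'\psi_{n'}\big(t-f(b_j,y)\big)P_{kl}\Big]+\tilde O(\varepsilon^{1.4}).\end{aligned}$$
The first bracket is $O(\varepsilon^2)$ by (5) and (6). The other brackets are $\tilde O(\varepsilon^{1.3})$ by (11). Hence $|F'|\le\varepsilon^{1.21}=\varepsilon(\lambda)$. ∎

### 3.2 Exact conversion of height into distance

Let $\mathcal H$ be a separable Hilbert space, and let $g$ be a smooth metric on its open ball of radius $2$. Call $(\mathcal H,g)$ a *model* if:

- all derivatives of $g$ are bounded, $\|g-I\|_{C^2}\le c_0$, and $\mathfrak s\sec_g\ge0$;
- there are totally geodesic finite-dimensional linear subspaces $V_0\subset V_1\subset\cdots$ with dense union.

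Distances in a model refer to the length metric on $B_1$.

**Lemma 9.** *In a model, $d_g$ agrees on $V_j\cap B_1$ with the distance of $g|_{V_j}$. Moreover, $(B_1,d_g)$ has the properties in Theorem 1(2).*

*Proof.* By the uniqueness in Lemma 3(a), the inclusions $V_j\cap B_1\subset V_{j+1}\cap B_1$ are isometric. Curves can be approximated in length by polygons with vertices in the union of these sets. This proves the first claim.

The metric $d_g$ is comparable to the norm, so it is complete and separable. The Lipschitz bound in Lemma 3(a) extends minimizing geodesics to all pairs of points. Each $V_j\cap B_1$ is convex and simply connected. If $\mathfrak s=-1$, it is CAT(0) by the Cartan–Hadamard theorem [2, II.4.1]. If $\mathfrak s=1$, it has nonnegative curvature by the globalization theorem [3]. For complete geodesic spaces, both properties are characterized by closed conditions on quadruples of points. They therefore pass to $B_1$. ∎

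**Proposition 10.** *Let $0<a\le1/20$, $\delta>0$ and $m\in\mathbb N$. Let $\varphi$ be a probability density supported in $[0,a^2]$, obtained from $\vartheta$ by an affine change of variable. There exist a model $(\mathcal H,g)$ with $\|g-I\|_{C^m}\le\delta$, and measures $\pi,\varrho$ on $\mathcal H\times\mathbb R$, such that:*

1. *$\pi$ is a probability measure under which $|x|=a$ and $\rho+a^2$ has density $\varphi$.*
2. *$\varrho$ is a signed measure of mass zero and variation at most $\delta$, concentrated on $\{10|x|+|\rho|\le12a\}$.*
3. *For every $y\in B_1$, the measures $\pi+\varrho$ and $\delta_0\otimes\varphi(\rho)\,d\rho$ have the same image under $(x,\rho)\mapsto f(x,y)+\rho$.*

*Proof.* Take $\Lambda_0$ large, and put $\varepsilon_0=\varepsilon(\Lambda_0)$. Let $V_0=\mathbb R^N$, with $N\ge\varepsilon_0^{-3}$ and standard basis $(v_p)$. Define
$$g_0=I-\mathfrak s\,\varepsilon_0^{1.1}\big(|y|^2|dy|^2-(y\cdot dy)^2\big),$$
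$$\pi=\frac1N\sum_p\delta_{av_p}\otimes\varphi(\rho+a^2)\,d\rho,\qquad\omega_0=\pi-\delta_0\otimes\varphi(\rho)\,d\rho .$$
The computation in Lemma 6 gives $\mathfrak s\sec_{g_0}=3\varepsilon_0^{1.1}+O(\varepsilon_0^{2.2})$. Squared distances in $B_3$ differ from Euclidean ones by $O(\varepsilon_0^{1.1})$. Hence $|F|\le C\|\varphi\|_\infty(\varepsilon_0^{1.1}+N^{-1/2})$. For large $\Lambda_0$, we therefore have a $(\Lambda_0,3,11a)$-state.

Iterate Proposition 8 with $\Lambda_{j+1}=\Lambda_j^{1.1}$. This produces states $(V_j,g_j,\omega_j)$ and perturbations $h_j$. As $\Lambda_0\to\infty$, the sum $\sum_j\Lambda_j^{-1}$ tends to zero. We may thus assume that the radii stay above $2$, that $w$ stays below $12a$, and that $\omega_j\to\omega_0+\varrho$ in variation with $\varrho$ as in 2.

Let $\mathcal H$ be the completion of $\bigcup_jV_j$. By Cauchy's estimates,
$$\|D^ih_j\|\le(i\Lambda_{j+1}^2)^i\,\varepsilon(\Lambda_j)^{1/2}\qquad\text{on }B_2 .$$
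For each $i$, these bounds are summable in $j$, and their sum tends to zero as $\Lambda_0\to\infty$. Thus $g_j\oplus I$ converges with all derivatives to a metric $g$ with $\|g-I\|_{C^m}\le\delta$. The sign of curvature is preserved in the limit, and each $V_j$ remains totally geodesic with induced metric $g_j$. So $(\mathcal H,g)$ is a model.

For $y\in B_1\cap\bigcup_jV_j$, assertion 3 follows from (S4), Lemma 9 and convergence in variation. It extends to all $y\in B_1$ by testing against bounded continuous functions. ∎

### 3.3 Proof of Theorem 1

We may assume that $m\ge2$ and $\delta\le c_0$. Since $|\sec_g|\le C\|g-I\|_{C^2}$, the upper bound on $\mathfrak s\sec_g$ follows by decreasing $\delta$.

Put $\theta=\delta^2/4$ and $a_n=n^{-1/2}/20$. Choose densities $\varphi_n$ as in Proposition 10, supported in $[0,\min(a_n^2,\theta2^{-n})]$. That proposition gives $(\mathcal H_n,g_n,\pi_n,\varrho_n)$ with
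$$\|g_n-I\|_{C^{m+n}}\le\delta2^{-n-1},\qquad\|\varrho_n\|_{TV}\le2^{-n}.$$
The Hilbert sum $\mathcal H=\bigoplus_n\mathcal H_n$, with the product metric, is a model. On its unit ball,
$$f(x,y)=\sum_nf_n(x_n,y_n).$$
Indeed, on the finite-dimensional subspaces a tuple of geodesics is a geodesic, and it stays in the unit ball by convexity of $|\cdot|^2$. Lemmas 3(a) and 9 give the formula there, and continuity gives it everywhere.

*A signed Markov chain.* We generate pairs $(x_n,\rho_n)\in\mathcal H_n\times\mathbb R$ successively, marking some steps as *corrections*. Let $J_n$ be the number of corrections up to time $n$, and let $H_n=\theta+\rho_1+\dots+\rho_n$ be the remaining height. Step $n$ is *active* if
$$12a_n\le\min\big(H_{n-1},\ \theta2^{-J_{n-1}}\big).$$
An active step uses the kernel $\pi_n+\varrho_n$, with the part $\varrho_n$ marked as a correction. An inactive step uses $\delta_0\otimes\varphi_n(\rho)\,d\rho$.

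Each kernel has mass one and variation at most $1+2^{-n}$. Let $\mathbb P$ be the law of the chain driven by the normalized variation measures. The signed laws of the first $n$ steps have densities with respect to $\mathbb P$. These densities form a martingale bounded by $\prod_n(1+2^{-n})$. Its limit defines a signed measure $\Pi\ll\mathbb P$ of mass one on paths.

*The height is used up.* The following statements hold $\mathbb P$-almost surely. Active steps have $|\rho_n|\le12a_n$ and inactive steps have $\rho_n\ge0$, so $H_n\ge0$. The quantity $\big||x_n|^2+\rho_n\big|$ is at most $\theta2^{-J_{n-1}}$ at a correction, and at most $\theta2^{-n}$ at any other step. Hence
$$H_n+\sum_{i\le n}|x_i|^2$$
converges and is bounded by $4\theta=\delta^2$. It follows that $x=(x_n)\in B_\delta$ and that $H_n$ converges.

By the Borel–Cantelli lemma, there are only finitely many corrections. If $\lim H_n>0$, then all late steps are active and have $|x_n|=a_n$. This contradicts $\sum_na_n^2=\infty$. Therefore $H_n\to0$.

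*The measures.* Fix $y\in B_1$ and $\xi\in\mathbb R$. By Proposition 10(3), the conditional signed law of $f_n(x_n,y_n)+\rho_n$ is the same whether or not step $n$ is active. By induction,
$$\int\exp\Big(\mathrm i\xi\Big[H_n+\sum_{j\le n}f_j(x_j,y_j)\Big]\Big)d\Pi=\exp\Big(\mathrm i\xi\Big[\theta+\sum_{j\le n}f_j(0,y_j)\Big]\Big)\prod_{j\le n}\int e^{\mathrm i\xi\rho}\varphi_j(\rho)\,d\rho .$$
Let $n\to\infty$, and let $\tau$ be the image of $\Pi$ under $x$. By dominated convergence,
$$f(\cdot,y)_\#\tau=\operatorname{Law}\big(f(0,y)+Y\big)\qquad(y\in B_1).\tag{12}$$
Here $Y$ is $\theta$ plus a sum of independent variables with densities $\varphi_n$. Its law does not depend on $y$. Since $Y\ge\theta$, taking $y=0$ gives $\tau\{0\}=0$.

Finally, take the model $\mathcal H\oplus\mathcal H\cong\ell^2$ and the signed measure
$$\eta=\tau\otimes\delta_0-\delta_0\otimes\tau .$$
Let $(y,y')$ be in the unit ball. By (12), the squared distance to $(y,y')$ has the law of $f(0,y)+f(0,y')+Y$ under each of the two terms. Hence $\eta$ has mass zero and vanishes on every ball. It is nonzero, because $\eta((\mathcal H\setminus\{0\})\times\{0\})=1$.

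The normalized positive and negative parts of $\eta$ are the required measures $\mu$ and $\nu$. Assertion 2 of the theorem is Lemma 9. ∎

## 4. Consequences for measure-theoretic inference

Strictly negative curvature does not restore the ball property. For balls of small radius, the boundary of $S$ can also be removed.

**Corollary 11.** *(a) There is a Polish CAT($-1$) space without the ball property.*

*(b) There is a complete smooth Riemannian metric on $\ell^2$, equal to $I$ outside $B_1$, for which two mutually singular probability measures agree on all balls of radius at most $1/10$.*

*Proof.* (a) Take $\mathfrak s=-1$. Then $S$ is CAT(1), so its hyperbolic cone is CAT($-1$) by Berestovskii's theorem [2, II.3.14]. The cone is complete and separable. Place $\mu$ and $\nu$ on the slice at distance $1$ from the apex. The distance from a fixed point $(t,y)$ to $(1,x)$ is a function of $d_g(x,y)$, so the two measures agree on all balls.

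(b) Take $\delta=1/100$. Multiply $g-I$ by a smooth cutoff that equals one on $B_{1/2}$ and zero outside $B_1$. A ball of radius at most $1/10$ that meets $B_\delta$ is unaffected by this change. ∎

For the measures of Theorem 1, the distance profiles of [7] coincide at every point of $S$. So do all Fréchet functions $y\mapsto\int d_g^p(x,y)\,\mu(dx)$, and the mean functionals of all bounded measurable kernels that depend only on the distance.

The statistics of [15] are affected in the same way. For observations $X_1,\dots,X_T$, they are built from
$$\hat V_T(u,y,r)=\frac1T\sum_{t=1}^{\lfloor uT\rfloor}e^{-rd_g(X_t,y)}-\frac uT\sum_{t=1}^Te^{-rd_g(X_t,y)} .$$

**Corollary 12.** *Let $X_1,\dots,X_T$ be independent, with law $\mu$ for $t\le T/2$ and law $\nu$ afterwards. For every fixed $y\in S$, the sequence $(d_g(X_t,y))_{t\le T}$ has the same law as it has without the change. Moreover, for all $p,b>0$, the statistic*
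$$T^{p/2}\int_0^b\!\int_S\int_0^1|\hat V_T(u,y,r)|^p\,du\,\beta_T(dy)\,dr$$
*is bounded in probability. This holds whether $\beta_T$ is a deterministic probability measure or the empirical measure of the sample.*

*Proof.* The first claim follows from Theorem 1(3) and independence. For fixed $(u,y,r)$, the variable $\hat V_T$ is a weighted sum of iid variables in $[0,1]$. Each weight, and the sum of the weights, is at most $1/T$ in absolute value. Hoeffding's inequality gives $\mathbb E|\hat V_T|^p\le C_pT^{-p/2}$, uniformly in $(u,y,r)$. If $y=X_s$, condition on $X_s$. Only one summand is affected, so the bound persists. Integration and Markov's inequality finish the proof. ∎

*Remark 13.* The space $S$ is not locally compact, and the metric in Corollary 11(b) is not claimed to have curvature of one sign. The construction does not decide whether the ball property holds on every compact CAT(0) space, or on every complete Hilbert manifold without boundary when all radii are allowed. It does show that, on Polish spaces, identifiability from balls cannot be deduced from smoothness and the sign of curvature alone.

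## References

[1] Boman, J. (1993). An example of non-uniqueness for a generalized Radon transform. *Journal d'Analyse Mathématique*, 61, 395–401.

[2] Bridson, M. R. and Haefliger, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer, Berlin.

[3] Burago, Yu., Gromov, M. and Perelman, G. (1992). A. D. Alexandrov spaces with curvature bounded below. *Russian Mathematical Surveys*, 47(2), 1–58.

[4] Chen, Y. and Dubey, P. (2024). DiPMInd: Distance profile based mutual independence testing for random objects. arXiv:2412.06766.

[5] Christensen, J. P. R. (1980). A survey of small ball theorems and problems. *Lecture Notes in Mathematics*, 794, 24–30.

[6] Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. *Mathematika*, 18, 157–160.

[7] Dubey, P., Chen, Y. and Müller, H.-G. (2024). Metric statistics: Exploration and inference for random objects with distance profiles. *Annals of Statistics*, 52(2), 757–792.

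[8] Federer, H. (1969). *Geometric Measure Theory*. Springer, New York.

[9] Feragen, A., Lauze, F. and Hauberg, S. (2015). Geodesic exponential kernels: When curvature and linearity conflict. *Proceedings of CVPR*, 3032–3042.

[10] Hoffmann-Jørgensen, J. (1975). Measures which agree on balls. *Mathematica Scandinavica*, 37, 319–326.

[11] Lyons, R. (2014). Hyperbolic space has strong negative type. *Illinois Journal of Mathematics*, 58(4), 1009–1013.

[12] Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations I. *Annali della Scuola Normale Superiore di Pisa*, 20, 265–315.

[13] Preiss, D. and Tišer, J. (1991). Measures in Banach spaces are determined by their values on balls. *Mathematika*, 38(2), 391–397.

[14] Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338, 357–390.

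[15] van Delft, A. (2026). Characterizing metric-space-valued processes: separating classes and weak invariance principles for measure-theoretic inference. arXiv:2606.13084.

[16] van Delft, A. (2026). Geometric and measure-theoretic characterizations of the measure-determining property of balls in metric spaces. arXiv:2610.25698.
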